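# THE EXECUTABLE CONTENT OF RETURN CONDITIONING IN FINITE ERGODIC MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Return conditioning imitates the actions of episodes that earned a requested return. It cannot imitate their luck, and the standard guarantee that it meets the request needs nearly deterministic dynamics. We show that ergodicity and diverse behavior can replace this assumption. Fix a finite Markov decision process in which every deterministic stationary policy is ergodic and has integer rewards of span one. Each training episode follows one stationary policy drawn from a population, and the controller conditions on time, state, and return-to-go.

For every population, a target rate strictly inside its range of reward rates is missed by $o(T)$ over $T$ steps. If the population covers a neighborhood of that rate, or has isolated members on both sides of it, the miss has exponential tails *uniformly in $T$*. For a single full-support behavior policy, we determine exactly which target rates are met. When actions supply a fraction $\kappa\in(0,1)$ of that policy's return variance, typical targets are missed by at most order $T^{(1-2\kappa)/(2-2\kappa)}$, $\log T$, or $1$, as $\kappa$ is below, at, or above $1/2$. The first two orders are exact when the mean is the only executable rate.

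We also treat finite data at any fixed confidence. Under linear coverage, $O(T\log^3T)$ episodes keep the miss bounded. Between two isolated members, polynomially many episodes give an $O(\log T)$ miss, even for targets absent from the data. Constants depend on the environment, the population, and the target range.

## 1 INTRODUCTION

Conditioning a path law on its return changes both the actions and the environment's responses. A controller can carry out only the first change. For Gibbs tilts, Anonymous (2026) expresses the discrepancy through a local *transition optimism* and shows that the resulting loss is fourth order in a weak cost scale, at a fixed horizon. Return-conditioned supervised learning faces the same discrepancy with exact conditioning and long horizons (Schmidhuber, 2019; Chen et al., 2021; Emmons et al., 2022). Its known worst-case behavior in stochastic environments is poor (Brandfonbrener et al., 2022; Paster et al., 2022). This leaves a basic question: *when does a return-conditioned policy collect the return it asks for in an environment that is far from deterministic?*

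A two-armed example shows that the noise level does not decide the answer. The arms pay $1$ with probabilities $1/4$ and $3/4$, and otherwise pay $0$. Suppose the behavior policy tosses a fair coin before every pull. Conditioning then misses even the mean return $T/2$ by order $T^{1/3}$, and it misses every other target rate by order $T$. Now suppose the coin is tossed once per episode. The one-step statistics are unchanged, and returns cluster near $T/4$ and $3T/4$. Yet conditioning now meets every target rate strictly between $1/4$ and $3/4$, with a total error that stays bounded as $T$ grows.

The mechanism is feedback through the return-to-go. Near the rate of one behavior policy, conditioning acts as a Gibbs tilt whose strength is reset at every step. Transition optimism makes this tilt deliver less than it promises, so the required rate drifts away from the behavior rate. With one policy, that drift can ruin the target. With a policy on each side, the two drifts confine the required rate.

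**Contribution.** Under the finite-state and ergodicity assumptions of Section 2, we prove:

- a sublinear miss inside the range of every stationary population, and a horizon-independent miss under coverage or bracketing (Theorem 2);
- an exact description of the executable rates of one full-support policy, and a transition at half of the return variance (Theorems 4 and 5);
- guarantees for inexact and empirical policies under coverage or bracketing (Theorems 6 and 8).

No result assumes small noise, and the conditioning rule is not modified.

## 2 Conditioned Laws, Executed Laws, and a Drift Identity

Consider a Markov decision process (MDP) with finite state and action sets $\mathcal Z,\mathcal A$, initial law $\mu_0$, and kernel $P(r,z'\mid z,a)$. Rewards are integers with $|r|\le r_{\max}$. Let $\Pi$ be the set of stationary randomized policies, with $\|\cdot\|$ the largest absolute entry. The following is assumed throughout.

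**Assumption E.** Under every deterministic stationary policy, the state chain is irreducible and aperiodic, and the reward has *span one*. The latter means that no $\theta\in(0,1)$, $b\in\mathbb R$, and $g:\mathcal Z\to\mathbb R$ satisfy $\theta r\equiv b+g(z)-g(z')\pmod 1$ on all transitions possible under that policy.

The span condition excludes parity-type obstructions. It holds, for example, if at one state each action can pay two consecutive rewards with the same successor.

For $\pi\in\Pi$, let $d^\pi$ be the stationary state law and $\rho(\pi)$ the long-run reward per step, or *rate*. The bias $u^\pi$ solves
$$u^\pi(z)=\mathbb E_{\pi,P}[r-\rho(\pi)+u^\pi(z')\mid z],\qquad \mathbb E_{d^\pi}u^\pi=0.$$
The physical range of rates is $[\rho_-,\rho_+]=\rho(\Pi)$.

**Conditioning and execution.** We index time by the number $n$ of steps remaining. Action $A_n$ in state $Z_n$ produces reward $R_n$ and state $Z_{n-1}$. A *population* is a probability law $\nu$ on $\Pi$. The data law $p_\nu$ draws $\pi\sim\nu$ and runs it for $T$ steps, with return-to-go $Y_n=R_n+\dots+R_1$. The return-conditioned policy is
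$$\pi^F_n(a\mid z,y)=p_\nu(A_n=a\mid Z_n=z,\ Y_n=y).\tag{1}$$
Where the conditioning event has probability zero, any non-anticipating rule may be used.

To execute an integer target $y$ with $|y|\le r_{\max}T$, start from $\mu_0$ with $Y_T=y$. Draw actions from (1) and outcomes from $P$, and update $Y_{n-1}=Y_n-R_n$. We write $\mathbb P$ for this executed law. The *miss* is $Y_0$, and $Y_n/n$ is the *required rate*. For every $n$,
$$|Y_0|\le |Y_n|+r_{\max}n.\tag{2}$$

**Established Gibbs constructions.** Fix $\pi\in\Pi$ and write $\rho=\rho(\pi)$. Let $e^{\Lambda(\lambda)}$ be the Perron eigenvalue of
$$L_\lambda(z,z')=\sum_{a,r}\pi(a\mid z)P(r,z'\mid z,a)e^{\lambda r}.$$
Define $e^{W_\lambda}=\lim_n e^{-n\Lambda(\lambda)}L_\lambda^n\mathbf 1$ and $G_\lambda(z,a)=\log\mathbb E_P[e^{\lambda r+W_\lambda(z')}\mid z,a]$. The stationary versions of the free policy and transition optimism of Anonymous (2026) are
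$$\pi_\lambda(a\mid z)=\pi(a\mid z)e^{G_\lambda(z,a)-W_\lambda(z)-\Lambda(\lambda)},\tag{3}$$
$$\Gamma_\lambda(z,a)=G_\lambda(z,a)-\mathbb E_P[\lambda r+W_\lambda(z')\mid z,a]\ \ge 0.\tag{4}$$

The tilted path law promises the rate $m=\Lambda'(\lambda)$. Assumption E gives $\Lambda''>0$, so $m$ ranges bijectively over an interval $(m_-,m_+)$. Executing the tilted actions delivers the rate
$$E(m)=\rho(\pi_\lambda).$$
The function $E$ is analytic. Finally, the *action share* of the return variance is
$$\kappa=1-\frac{\sigma_P^2}{\sigma^2}\in[0,1],\qquad \sigma^2=\mathbb E\operatorname{Var}[r+u^\pi(z')\mid z],\qquad \sigma_P^2=\mathbb E\operatorname{Var}[r+u^\pi(z')\mid z,a].\tag{5}$$
These expectations are stationary under $\pi$, and $\sigma^2=\Lambda''(0)$.

**Proposition 1 (Optimism repels the required rate).** *For every $\pi\in\Pi$ and $m=\Lambda'(\lambda)$,*
$$m-E(m)=\sum_{z,a}d^{\pi_\lambda}(z)\,\pi_\lambda(a\mid z)\,\partial_\lambda\Gamma_\lambda(z,a).\tag{6}$$
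*Moreover, $E(\rho)=\rho$ and $E'(\rho)=\kappa$. For all $m\ne\rho$ close enough to $\rho$, the difference $m-E(m)$ is nonzero and has the sign of $m-\rho$. If $\pi$ has full support, then $m_-<\rho_-\le\rho_+<m_+$.*

Appendix A collects the basic estimates, and Appendix B contains the proofs of the main results.

## 3 Diverse Behavior Makes Returns Executable

The *range* of $\nu$ is the convex hull of $\{\rho(\pi):\pi\in\operatorname{supp}\nu\}$. We use two forms of diversity.

A population *covers* an interval at level $\alpha\in(0,1]$ if, for every $m$ in that interval,
$$\nu\{\pi:|\rho(\pi)-m|\le s\}\ge\alpha e^{-1/s}\qquad(0<s\le1).\tag{7}$$
Coverage is *linear* if the right side can be replaced by the larger quantity $\alpha s$.

A policy $\pi$ is an *isolated member* if $\nu\{\pi\}>0$ and the rates of all other policies in $\operatorname{supp}\nu$ are bounded away from $\rho(\pi)$. In a finite population with distinct rates, every member is isolated.

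**Theorem 2 (Execution inside the range).** *Let $J$ be a compact interval in the interior of the range of $\nu$. The following hold uniformly over targets with $y/T\in J$, with constants depending only on the MDP, $\nu$, and $J$.*

*(a) For every $\nu$, $\mathbb P(|Y_0|>CT^{1-\gamma})\to0$ as $T\to\infty$. The exponent $\gamma>0$ depends only on the MDP.*

*(b) Suppose that $\nu$ covers a neighborhood of $J$, or has isolated members with rates strictly below and strictly above $J$. Then, for all $T$ and all $k\ge0$,*
$$\mathbb P(|Y_0|>k)\le Ce^{-ck}.\tag{8}$$

The return of each behavior policy fluctuates on the scale $\sqrt T$. Under (b), the conditioned policy is therefore more accurate than every policy it imitates.

**Corollary 3 (One population for every interior rate).** *Suppose $\nu$ has a density bounded below on $\Pi$, as the uniform law does. Then it covers every compact interval $J\subset(\rho_-,\rho_+)$ linearly, and (8) holds there. At a fixed target rate outside $[\rho_-,\rho_+]$, every controller misses by order $T$ with probability tending to one.*

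The uniform population uses no knowledge of the kernel or the rewards. Conditioning on its episodes nevertheless reaches every interior physical rate, including rates arbitrarily close to optimal.

**Why the miss stays bounded.** By (2), it suffices to keep the required rate bounded until few steps remain. Near an isolated member, that rate has drift approximately $m-E(m)$ in the clock $\log(T/n)$. By Proposition 1, a better member pushes it down and a worse member pushes it up. Under coverage, the drift nearly vanishes. The required rate is then almost a martingale with increments $O(1/n)$, so it moves appreciably only in the last few steps.

### 3.1 One policy: executable rates and a half-variance transition

In this subsection, $\nu$ is concentrated on one full-support policy with rate $\rho$. Let $\mathcal M=\{m:E(m)=m\}$ be the set of rates at which the Gibbs tilt delivers what it promises.

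**Theorem 4 (Exact set of executable rates).** *The set $\mathcal M$ is finite and contains $\rho$. Let $[\underline m,\overline m]$ be its convex hull, and let the targets satisfy $y_T/T\to m$.*

*(a) If $m\in[\underline m,\overline m]$, then $Y_0/T\to0$ in probability.*

*(b) Otherwise, $|Y_0|\ge cT$ with probability at least $1-Ce^{-cT}$.*

*(c) If $E(m_1)<m_1$ and $E(m_2)>m_2$ for some $m_1<m<m_2$, then (8) holds.*

The next theorem resolves targets near the behavior mean. For $0<\kappa<1$, set
$$v_T=\Big(\sum_{j=1}^Tj^{-2\kappa}\Big)^{1/2},\qquad s_T=\Big(\frac{|y_T-\rho T|}{T^{\kappa}}+v_T\Big)^{1/(1-\kappa)}.\tag{9}$$

**Theorem 5 (Order of the miss).** *Let $0<\kappa<1$. For every target sequence, $Y_0/s_T$ is bounded in probability. If $\mathcal M=\{\rho\}$ and $s_T\to\infty$, this order is exact:*
$$\lim_{c\downarrow0}\ \limsup_{T\to\infty}\ \mathbb P(|Y_0|<c\,s_T)=0.$$

For typical targets, meaning $y_T=\rho T+O(\sqrt T)$, the scale has three regimes.

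| Action share | Order of $s_T$ |
|---|---|
| $0<\kappa<1/2$ | $T^{(1-2\kappa)/(2-2\kappa)}$ |
| $\kappa=1/2$ | $\log T$ |
| $1/2<\kappa<1$ | $1$ |

In the last regime, the miss stays bounded for targets as far as $O(T^\kappa)$ from the mean.

**Why the threshold is one half.** With $n$ steps left, the conditioned law removes a fraction $1/n$ of the deviation $Y_n-\rho n$ per step. Its actions account for only $\kappa/n$. Noise that enters with $j$ steps left therefore has weight $j^{-\kappa}$ at the end. The squared weights are summable exactly when $\kappa>1/2$.

## 4 Learned Policies: Errors Need Not Accumulate

An error $\eta$ in a stationary policy can shift its return by order $\eta T$. Under coverage, the feedback in (1) suppresses such an error exponentially in $1/\eta$.

**Theorem 6 (Inexact conditioning).** *There are constants $n_0,c,C$, depending only on the MDP, with the following property. Let $0<\delta\le1$, and let $\nu$ cover $I=[y/T-\delta,\,y/T+\delta]$ at level $\alpha$. Let the integer $k$ satisfy*
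$$k\ge C\big(\delta^{-3}+\delta^{-2}\log(1/\alpha)\big)+Te^{-c\delta/\eta},\tag{10}$$
*where the last term is zero if $\eta=0$. Consider any controller whose action law is within $\eta$ of $\pi_n^F(\cdot\mid Z_n,Y_n)$ whenever $k\le n\le T-n_0$ and $Y_n/n\in I$. Then*
$$\mathbb P(|Y_0|>Ck)\le2e^{-c\delta^2k}.$$

Given $N$ independent episodes, the *lookup table* $\widehat\pi$ plays the empirical action frequencies in each cell $(n,z,y)$. On unseen cells it follows an arbitrary non-anticipating rule.

**Corollary 7 (Nearly linear data under linear coverage).** *Let $T\ge2$ and $\zeta\in(0,1)$. Suppose the coverage in Theorem 6 is linear and*
$$N\ge \frac{C\,T\log^2T\,\log(T/\zeta)}{\alpha\delta^2}.$$
*With probability at least $1-\zeta$ over the data, $\widehat\pi$ satisfies the conclusion of Theorem 6 with the last term of (10) omitted.*

With two behavior policies, polynomially many episodes occupy only two thin bands of returns. Accuracy on those bands is already enough.

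**Theorem 8 (Targets absent from the data).** *Let $\nu$ have isolated members with rates $\rho_1<\rho_2$, and let $J\subset(\rho_1,\rho_2)$ be compact. For every $\zeta\in(0,1)$ there is a constant $C$ such that, whenever $T\ge2$, $N\ge T^C$, and $y/T\in J$, executing $\widehat\pi$ gives*
$$|Y_0|\le C\log T$$
*with probability at least $1-\zeta$ over the data and the execution.*

If the population has only these two members, a target in $J$ has probability $e^{-\Omega(T)}$ under the data law. A polynomial sample almost never contains it. No generalization is assumed: the rule between the bands may be adversarial. The proof shows that execution is unlikely to cross either band, and the bands converge as time runs out.

## 5 Examples: Exact Mechanisms and a Boundary

**Do all three regimes occur? Yes.** Take two Bernoulli arms with means $1/2\pm\Delta$, where $0<\Delta<1/2$, and the uniform behavior policy. For $0\le y\le n$, policy (1) picks the better arm with probability $1/2+2\Delta(y/n-1/2)$. Hence
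$$E(m)=\tfrac12+4\Delta^2\big(m-\tfrac12\big),\qquad \kappa=4\Delta^2,\qquad\mathcal M=\{\tfrac12\}.$$
The transition occurs at $\Delta=1/\sqrt8$. The example in the introduction has $\kappa=1/4$.

**Can one policy execute more than its own rate? Yes.** Let two states be drawn independently and uniformly at each step. The first pays $1$. The second pays $2$ or $0$ according to the action, and the behavior policy chooses $2$ with probability $p\in(0,1/2)$. With $q(\lambda)=(1-p)e^{-\lambda}+pe^\lambda$, direct calculation gives
$$m-E(m)=\frac{q-1}{2(q+1)}\cdot\frac{q'}{q}.$$
The zeros correspond to $\mathcal M=\{1/2+p,\ 1,\ 3/2-p\}$. The difference is positive between the first two and negative between the last two. By Theorem 4(c), exact conditioning meets every rate in $(1/2+p,\,3/2-p)$ with bounded error. For small $p$, this is almost the whole physical range $[1/2,3/2]$.

**Can the state in (1) be replaced by the full history? No.** Take the arms $1/4,3/4$, the population that fixes one arm per episode, and the target $T/2$. The first action identifies the behavior policy. The full-history conditional therefore repeats it as long as $0\le Y_n\le n$. This constraint fails after about $2T/3$ steps. Whatever happens next, the remaining steps add at least about $T/12$ to the miss. Policy (1) satisfies (8) on the same data law.

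## 6 Positioning, Limitations, and Conclusion

**Earlier results and the present additions.** The closest guarantee is due to Brandfonbrener et al. (2022). For rewards in $[0,1]$, they bound the expected shortfall by $\epsilon(1/\alpha_f+2)T^2$. Here $\epsilon$ is the per-step probability of departing from deterministic dynamics, and $\alpha_f$ is the probability of the target return. The bound is tight in the worst case and uninformative once $\epsilon\ge\alpha_f/T$. Bai et al. (2026) and Yang and Zhang (2026) work with bounds of the same form. Štrupl et al. (2025) study iterated conditioning near deterministic kernels. We instead fix an ergodic kernel, allow any noise level, and let $T$ grow.

Paster et al. (2022) and Yang et al. (2023) address stochasticity by changing the conditioning variable. Russo (2026) shows that success conditioning is a policy improvement step, which does not determine whether a requested return is met. The free and executed laws, the optimism $\Gamma$, and its expansion in environmental variance are taken from Anonymous (2026).

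The tools are classical. The saddle-point estimate follows the spectral method for Markov additive processes (Miller, 1961). The equivalence of conditioning and tilting is well known (Csiszár et al., 1987). Poisson-equation corrections come from stochastic approximation (Benveniste et al., 1990). Jasin and Kumar (2012) use a martingale for the remaining budget per step to analyze re-solving heuristics. Thresholds at one half also occur in urn models (Freedman, 1965) and $\alpha$-Wiener bridges (Barczy and Pap, 2010). The additions here are the identification of the feedback generated by return conditioning, its sign, and the resulting guarantees.

**Scope and limitations.** The constants are not controlled as the state space or mixing time grows, and $\alpha$ can be very small near optimal rates. Some ergodicity is necessary: an initial coin toss between absorbing states with different rewards defeats every controller. Behavior must be stationary within each episode. For mixed populations, the results concern policy (1) and not full-history sequence models. We do not know whether the miss is bounded for every population in Theorem 2(a). The paper contains no experiments.

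**Conclusion.** In finite MDPs satisfying Assumption E, return conditioning does not need nearly deterministic dynamics. For one full-support behavior policy, the miss is governed by the curve $E$ and the action share $\kappa$. For a population that covers or brackets the target rate, the miss is bounded independently of the horizon.

## A Foundational Estimates

Positive constants $c,C$ may change between lines and never depend on $n$ or $T$. The words "first" and "most recent" refer to the order of play, in which $n$ decreases. We write $\mathcal F_n$ for the history up to $Z_n$, and $n_0$ for a sufficiently large constant depending only on the MDP.

Every $\pi\in\Pi$ dominates $|\mathcal A|^{-1}$ times some deterministic policy. Assumption E therefore extends to all of $\Pi$, and a fixed power of the state kernel has entries bounded below uniformly. Thus $d^\pi\ge d_{\min}>0$, and the law of $Z_n$ under $\pi$ is $d^\pi+O(\omega_n)$, where
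$$\omega_n=e^{-c(T-n)}.$$
The maps $d^\pi,\rho(\pi),u^\pi$ solve nonsingular linear systems and are Lipschitz on the compact set $\Pi$.

The value $\Lambda''(\lambda)$ is the asymptotic reward variance of the tilted chain. It vanishes only if $r=b+g(z)-g(z')$ on all possible transitions, which Assumption E excludes. Hence it is bounded below on $\Pi\times[-\lambda_0,\lambda_0]$ for every $\lambda_0$.

We also use the average-reward optimality equation (Puterman, 1994, Section 8.4). A deterministic policy attains $\rho_+$, and some function $u^*$ satisfies $\mathbb E_P[r+u^*(z')\mid z,a]\le\rho_++u^*(z)$ for all $z,a$. By Azuma's inequality, every controller obeys
$$\mathbb P\big(R_n+\dots+R_1>(\rho_++s)n\mid\mathcal F_n\big)\le Ce^{-cs^2n}\qquad(s>0).\tag{11}$$
The symmetric statement holds for $\rho_-$.

### A.1 Return probabilities

Let $f_n^\pi(z,y)$ be the probability that $n$ steps of $\pi$ from $z$ earn exactly $y$. The probability that the first action is also $a$ is
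$$f_n^\pi(z,a,y)=\pi(a\mid z)\sum_{r,z'}P(r,z'\mid z,a)f^\pi_{n-1}(z',y-r).$$
Consequently,
$$p_\nu(Z_n=z,A_n=a,Y_n=y)=\int\Pr\nolimits_\pi(Z_n=z)\,f_n^\pi(z,a,y)\,\nu(d\pi).\tag{12}$$

**Lemma 9 (Local estimates).** *There is $\delta_0>0$ such that, uniformly over $\pi\in\Pi$,*
$$c\,n^{-1/2}e^{-Cn(y/n-\rho(\pi))^2}\le f_n^\pi(z,y)\le Ce^{-cn(y/n-\rho(\pi))^2}.\tag{13}$$
*The upper bound always holds. The lower bound holds when $n\ge n_0$ and $|y/n-\rho(\pi)|\le\delta_0$. For each $\lambda_0$, uniformly over $\pi$, integers $|r|\le r_{\max}$, and $y/n=\Lambda'(\lambda)$ with $|\lambda|\le\lambda_0$, as $n\to\infty$,*
$$\frac{f^\pi_{n-1}(z',y-r)}{f^\pi_n(z,y)}=e^{\lambda r+W_\lambda(z')-W_\lambda(z)-\Lambda(\lambda)}\big(1+O(1/n)\big).\tag{14}$$

*Proof.* By the bias equation, the centered return is a martingale with bounded increments plus $O(1)$. Azuma's inequality gives the upper bound.

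By Fourier inversion, $e^{\lambda y}f_n^\pi(z,y)$ is the mean of $e^{-ity}(L^n_{\lambda+it}\mathbf 1)(z)$ over one period in $t$, centered at zero. We have $|L_{\lambda+it}|\le L_\lambda$ entrywise. By Wielandt's theorem (Horn and Johnson, 2013, Theorem 8.4.5), equal spectral radii would force
$$L_{\lambda+it}(z,z')=e^{i(b+g(z)-g(z'))}L_\lambda(z,z')$$
for some $b,g$. For $t\neq0$ in the period, this contradicts span one. By compactness, the region $|t|\ge t_0$ contributes $O(e^{n\Lambda(\lambda)-cn})$ for each fixed $t_0>0$.

For small $t_0$ and $|t|\le t_0$, analytic perturbation of the simple dominant eigenvalue gives
$$L^n_{\lambda+it}\mathbf 1=e^{n\Lambda(\lambda+it)+W_{\lambda+it}}+O(e^{n\Lambda(\lambda)-cn}),$$
uniformly by compactness. Put $t=v/\sqrt n$ and use $y=n\Lambda'(\lambda)$. After division by $e^{n\Lambda(\lambda)}$, the main integrand is
$$e^{-\Lambda''(\lambda)v^2/2}\big[e^{W_\lambda(z)}+n^{-1/2}(c_1v+c_3v^3)\big]+O\big(n^{-1}(1+v^6)e^{-cv^2}\big),$$
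with bounded complex coefficients $c_1,c_3$. The odd terms integrate to zero. For an absolute constant $c_*>0$, we obtain
$$f_n^\pi(z,y)=\frac{c_*\,e^{n\Lambda(\lambda)-\lambda y}}{\sqrt{n\Lambda''(\lambda)}}\big[e^{W_\lambda(z)}+O(1/n)\big].$$

Near $\rho(\pi)$ we have $\lambda=O(|y/n-\rho(\pi)|)$, and the exponent is at least $-Cn\lambda^2$. This gives the lower bound. The saddle point for $(n-1,y-r)$ is $\lambda+O(1/n)$. It minimizes the corresponding exponent, so replacing it by $\lambda$ changes that exponent by $O(1/n)$. Taking the ratio proves (14). □

### A.2 Motion of the required rate

Let $\beta_n\in\Pi$ be any comparison policy determined by $(n,Y_n)$. For an arbitrary controller, define
$$X_n=Y_n-u^{\beta_n}(Z_n),\qquad M_n=X_n/n=Y_n/n+O(1/n).$$
Let $\epsilon_n$ be $\|\beta_{n-1}-\beta_n\|$ plus the distance between the controller's current action law and $\beta_n(\cdot\mid Z_n)$.

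**Lemma 10 (One-step decomposition).** *There are uniformly bounded martingale differences $\xi_n$ such that, for $n\ge2$,*
$$X_{n-1}-X_n=-\rho(\beta_n)+\xi_n+O(\epsilon_n),\tag{15}$$
$$M_{n-1}-M_n=\frac{M_n-\rho(\beta_n)+\xi_n+O(\epsilon_n)}{n-1}.\tag{16}$$
*For $1\le k\le l\le T$ and $s>0$,*
$$\mathbb P\Big(\max_{k\le n\le l}\Big|\sum_{j=n+1}^l\frac{\xi_j}{j-1}\Big|>s\ \Big|\ \mathcal F_l\Big)\le2e^{-cks^2}.\tag{17}$$

*Proof.* Put $D_n=R_n+u^{\beta_n}(Z_{n-1})$ and $\xi_n=\mathbb E[D_n\mid\mathcal F_n]-D_n$. The bias equation gives $\mathbb E[D_n\mid\mathcal F_n]=\rho(\beta_n)+u^{\beta_n}(Z_n)+O(\epsilon_n)$. Lipschitz continuity of the bias gives $X_{n-1}-X_n=-D_n+u^{\beta_n}(Z_n)+O(\epsilon_n)$. These prove (15), and (16) is a rearrangement. The maximal Azuma inequality and $\sum_{j>k}(j-1)^{-2}\le2/k$ give (17). □

**Lemma 11 (Conditioning near one member).** *Consider either of two cases:*

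- *$\pi$ is an isolated member, $K$ is a small enough closed interval centered at $\rho=\rho(\pi)$, and $2\le n\le T-n_0$.*
- *$\nu$ is concentrated on a full-support $\pi$, $K\subset(m_-,m_+)$ is any compact interval, and $2\le n\le T$.*

*Take $\beta_n=\pi_\lambda$, where $\Lambda'(\lambda)$ is the point of $K$ nearest to $Y_n/n$. Suppose $Y_n/n\in K$ and the current action law is within $1/n$ of (1). Then $\rho(\beta_n)=E(Y_n/n)$ and $\epsilon_n=O(1/n)$. Furthermore, $S_n=n^{-\kappa}(X_n-\rho n)$ satisfies*
$$S_{n-1}=S_n+(n-1)^{-\kappa}\xi_n+O\big(S_n^2n^{\kappa-2}+n^{-1-\kappa}\big).\tag{18}$$

*Proof.* Equations (14) and (3) give $f_n^\pi(z,a,y)/f_n^\pi(z,y)=\pi_\lambda(a\mid z)+O(1/n)$. In the second case, this ratio is (1) at every state that execution can reach.

In the first case, let $K$ have half-width $\delta$, and let the other rates be at distance at least $g>\delta$ from $\rho$. By (12) and (13), $\pi$ contributes at least $cn^{-1/2}e^{-Cn\delta^2}$ to the probability of the cell. All other members contribute at most $Ce^{-cn(g-\delta)^2}$. For small $\delta$, their relative weight is exponentially small. In both cases, bounded $n$ is absorbed into the constants.

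The required rate changes by $O(1/n)$ in one step, so $\epsilon_n=O(1/n)$. With $x_n=X_n-\rho n$, Proposition 1 and (15) give
$$x_{n-1}=(1-\kappa/n)x_n+\xi_n+O(x_n^2/n^2+1/n).$$
Multiply by $(n-1)^{-\kappa}$. Since $(n-1)^{-\kappa}(1-\kappa/n)=n^{-\kappa}(1+O(n^{-2}))$ and $|x_n|\le Cn$, we obtain (18). □

### A.3 Conditioning a general population

Define
$$w_{n,y}(\pi)=\sum_zd^\pi(z)f_n^\pi(z,y),\qquad \phi_{n,y}(z,a)=\frac{\int d^\pi(z)\pi(a\mid z)\,w_{n,y}\,d\nu}{\int w_{n,y}\,d\nu}.$$
Let $\beta_{n,y}(a\mid z)$ be the action conditional of $\phi_{n,y}$. Choose it arbitrarily if the denominator is zero.

**Lemma 12 (The pooled policy has the required rate).** *There are $h_0,C>0$, depending only on the MDP, with the following property. Suppose that $n^{-1/3}\le h\le h_0$ and $\nu\{|\rho(\pi)-y/n|\le h\}\ge e^{-nh^2}$. Then, for integers $|r|\le r_{\max}$,*
$$|\rho(\beta_{n,y})-y/n|+\|\beta_{n-1,y-r}-\beta_{n,y}\|\le Ch,\qquad\|\pi^F_n(\cdot\mid\cdot,y)-\beta_{n,y}\|\le C(h+\omega_n).$$

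*Proof.* Write $\overline w=\int w_{n,y}\,d\nu$. Since $nh^2\ge n^{1/3}$, the hypothesis and (13) give $\overline w\ge e^{-C_1nh^2}$.

Call $\pi$ *far* if $|\rho(\pi)-y/n|>Bh$. For a large enough constant $B$, (13) shows that every far policy satisfies
$$f_n^\pi(z,y)+f^\pi_{n-1}(z',y-r)\le C\overline w e^{-nh^2}\le Ch\,\overline w.$$

Choose $h_0$ small relative to $1/B$. Every other policy then has saddle point $\lambda=O(h)$. The ratio in (14) is therefore $1+O(h)$ for all $z,z',r$. It follows that, for these policies,
$$f_n^\pi(z,a,y)=\pi(a\mid z)\,w_{n,y}(\pi)(1+O(h)),\qquad w_{n-1,y-r}(\pi)=w_{n,y}(\pi)(1+O(h)).$$

Integrating over both classes gives $\phi_{n-1,y-r}=\phi_{n,y}+O(h)$. It also shows that (12), divided by $\overline w$, equals $\phi_{n,y}(z,a)+O(h+\omega_n)$. The state marginal of $\phi_{n,y}$ is at least $d_{\min}$, so both policy bounds follow. The second bound is trivial when $h+\omega_n$ is not small.

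Finally, the stationarity equations are linear in the state–action law. The mixture $\phi_{n,y}$ is thus the stationary law of $\beta_{n,y}$. Hence $\rho(\beta_{n,y})=\overline w^{-1}\int\rho(\pi)w_{n,y}\,d\nu=y/n+O(h)$. □

## B Proofs of the Main Results

### B.1 Proof of Proposition 1

A dot denotes $\partial_\lambda$. Differentiate $e^{W_\lambda(z)+\Lambda(\lambda)}=\sum_a\pi(a\mid z)e^{G_\lambda(z,a)}$ and use (4):
$$\dot W_\lambda(z)+\Lambda'(\lambda)=\sum_a\pi_\lambda(a\mid z)\Big(\dot\Gamma_\lambda(z,a)+\mathbb E_P[r+\dot W_\lambda(z')\mid z,a]\Big).$$
Averaging under $d^{\pi_\lambda}$ cancels the $\dot W_\lambda$ terms and proves (6).

Since $\Gamma_\lambda\ge0=\Gamma_0$, we have $\dot\Gamma_0=0$. At $\lambda=0$ the display is therefore the bias equation, so $\dot W_0-u^\pi$ is constant. Expanding (4) gives
$$\Gamma_\lambda(z,a)=\tfrac12\lambda^2\operatorname{Var}_P[r+u^\pi(z')\mid z,a]+O(\lambda^3).$$
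Thus $m-E(m)=\lambda\sigma_P^2+O(\lambda^2)$, while $m-\rho=\lambda\sigma^2+O(\lambda^2)$. This proves $E(\rho)=\rho$ and $E'(\rho)=\kappa$.

Let $\pi^*$ be a deterministic optimal policy of the MDP restricted to the actions supported by $\pi$. Denote its rate by $\rho^*$ and its log-eigenvalue by $\Lambda^*$. Since $\pi\ge c\pi^*$, we have $\Lambda\ge\Lambda^*-C$. Strict convexity of $\Lambda^*$ gives
$$m_+=\lim_{\lambda\to\infty}\Lambda(\lambda)/\lambda\ \ge\ \lim_{\lambda\to\infty}\Lambda^*(\lambda)/\lambda\ >\ \rho^*\ \ge\ \sup E.$$
For full support, $\rho^*=\rho_+$. The lower endpoint is symmetric.

In particular, $E$ is not the identity. By (6), some supported $\Gamma_\lambda(z,a)$ is not identically zero. Every such function is analytic, nonnegative, and zero at the origin. It therefore satisfies $\lambda\dot\Gamma_\lambda>0$ for small $\lambda\ne0$. Equation (6) now gives the strict sign. □

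### B.2 Proof of Theorem 2

**Part (a).** Some closed interval strictly above $J$ has positive mass under the law of $\rho(\pi)$. Bisect it repeatedly, each time keeping a closed half with at least half the mass. The limit point $b$ satisfies $\nu\{|\rho(\pi)-b|\le s\}\ge c's$ for $0<s\le1$.

Take $\beta_n=\beta_{n,Y_n}$. For large $n$ and $|Y_n/n-b|\le h_0/2$, Lemma 12 applies with $h=|Y_n/n-b|+n^{-1/3}$. Let $k=\lceil T^{1-\gamma}\rceil$. With probability tending to one, the maximum in (17) over $[k,T]$ is at most $k^{-1/3}$. We work on this event.

Suppose the required rate first exceeds $b+h_0/2$ at some $n\ge k$. Let $l>n$ be the most recent time at which it was at most $b$. Then $|M_l-b|\le C/k$, and Lemma 12 applies at all times in $(n,l]$. Summing (16) gives
$$|M_j-b|\le Ck^{-1/3}+C\sum_{i=j+1}^l\frac{|M_i-b|}{i-1}\qquad(n\le j\le l).\tag{19}$$
The discrete Gronwall inequality yields $|M_n-b|\le Ck^{-1/3}(T/k)^C$, where $C$ depends only on the MDP. For small $\gamma$ this tends to zero, a contradiction.

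The same argument applies below $J$. Hence $|Y_k|\le Ck$, and (2) finishes the proof.

**Part (b), coverage.** This is Theorem 6 with $\eta=0$, proved independently in Appendix B.6.

**Part (b), isolated members.** Let $E$ belong to the upper member. By Proposition 1, there is $m_2>\max J$, just below that member's rate, with $E(m_2)>m_2$. Choose $\delta,g>0$ so that $E\ge m_2+2g$ on $[m_2-\delta,m_2+\delta]$ and this interval lies in the set $K$ of Lemma 11. Use the comparison policies of that lemma.

Let $k$ exceed a large constant, with $k\le T$. Suppose the required rate first exceeds $m_2+\delta$ at $n\ge k$. Let $l>n$ be the most recent time at which it was at most $m_2$. At all times in $(n,l]$, it lies within $\delta$ of $m_2$.

Over these steps, $X_j-m_2j$ increases by at least $\delta n-C$. The error terms in (15) total at most $g(l-n)+C$, where the constant covers the first $n_0$ steps of the episode. Therefore
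$$\sum_{j=n+1}^l\xi_j\ \ge\ \delta n+g(l-n)-C\ \ge\ cl.$$
For fixed $(n,l)$, this inequality has probability at most $e^{-cl}$ by Azuma's inequality. Summing over $l>n\ge k$ gives $Ce^{-ck}$.

The lower member gives a symmetric bound. Outside an event of probability $Ce^{-ck}$, we have $|Y_k|\le Ck$ and hence $|Y_0|\le Ck$. For $k>T$ this last bound is automatic. Adjusting constants proves (8). □

### B.3 Proof of Corollary 3

Choose two balls of equal radius in the relative interior of $\Pi$, with all rates below $J$ on one and above $J$ on the other. Join corresponding points by parallel segments. For $m\in J$, each segment contains a policy with rate $m$. Since the rate is Lipschitz, a portion of length at least $cs$ has rate within $s$ of $m$, for $s\le1$.

Fubini's theorem and the density bound give linear coverage. Applying this to a slightly larger interval, Theorem 2(b) gives (8). The final claim follows from (11). □

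### B.4 Proof of Theorem 4

The function $m-E(m)$ is analytic and not identically zero. Its zeros lie in the compact subset $[\rho_-,\rho_+]$ of $(m_-,m_+)$, so there are finitely many. Because $E\le\rho_+<m_+$, it is positive on $(\overline m,m_+)$. Similarly, it is negative on $(m_-,\underline m)$.

**Part (b).** We prove a statement that is needed again below. For every $m_0>\overline m$ there are $c,C$ such that, for all $n\le T$,
$$Y_n/n\ge m_0\quad\Longrightarrow\quad\mathbb P(Y_0\ge cn\mid\mathcal F_n)\ge1-Ce^{-cn}.\tag{20}$$
The symmetric statement holds below $\underline m$.

We may assume that $n$ is large and $m_0<m_+$. Choose $m_3$ with $\max(m_0,\rho_+)<m_3<m_+$, and set $\delta=(m_0-\overline m)/2$. On $K=[m_0-\delta,m_3]$ we have $m-E(m)\ge g>0$. Choose $\theta\in(0,1)$ with $g\log(1/\theta)>m_3-m_0+\delta$.

By (16), (17), and Lemma 11, the following holds except with probability $2e^{-cn}$. For $j\ge\theta n$, up to and including the first exit from $K$,
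$$Y_j/j\ \ge\ m_0+g\log(n/j)-\delta/2-C/j.$$
The required rate cannot leave $K$ from below. It must exceed $m_3$ at some $j\ge\theta n$, possibly $j=n$. Applying (11) from that time with $s=(m_3-\rho_+)/2$ proves (20). Taking $n=T$ proves (b).

**Part (a).** Fix $\theta\in(0,1)$ and a small $\delta>0$, and put $k=\lceil\theta T\rceil$. Near $\overline m$ we have $|m'-E(m')|\le C|m'-\overline m|$.

Repeat the argument for (19) with $b=\overline m$, using Lemma 11. Take $l$ to be the most recent time at which the required rate was at most $\max(\overline m,y_T/T)$. On an event of probability tending to one, a first crossing of $\overline m+\delta$ at $n\ge k$ would imply
$$|M_n-\overline m|\le C\theta^{-C}\big(k^{-1/3}+\max(y_T/T-\overline m,0)\big)\to0.$$
This is impossible. The lower endpoint is treated in the same way. By (2), $|Y_0|\le C\theta T$ with probability tending to one, where $C$ does not depend on $\theta$. Let $\theta\downarrow0$.

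**Part (c).** The argument for isolated members in Appendix B.2 applies with the barriers $m_1,m_2$ and the second case of Lemma 11. □

### B.5 Proof of Theorem 5

Use Lemma 11 with $K=[\rho-2\delta,\rho+2\delta]$ for a small fixed $\delta$. Then (18) holds whenever $n$ is large and $|S_n|n^{\kappa-1}\le\delta$. Put
$$H=s_T^{1-\kappa}\ge1,\qquad\widetilde S_n=S_T+\sum_{j=n+1}^T(j-1)^{-\kappa}\xi_j.$$

**Step 1: linearization and the upper bound.** We have $|S_T|\le CH$ and $v_T\le H$. By Doob's inequality, the event $\Omega_B=\{\max_n|\widetilde S_n|\le BH\}$ has probability at least $1-C/B^2$.

Fix $B\ge1$ and $\varepsilon\in(0,1)$. Let $k=\lceil Ds_T\rceil$, where $D$ is large in terms of $B$ and $\varepsilon$. If $k\ge T$, then $|Y_0|\le2r_{\max}k$. Otherwise we claim that, on $\Omega_B$,
$$|S_n-\widetilde S_n|\le\varepsilon H\qquad(k\le n\le T).\tag{21}$$

Suppose this holds at all $j>n$. Then $|S_j|j^{\kappa-1}\le2BD^{\kappa-1}\le\delta$ at those times, so (18) applies. The accumulated error is at most
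$$C\big(B^2H^2k^{\kappa-1}+k^{-\kappa}\big)\le C\big(B^2D^{\kappa-1}+D^{-\kappa}\big)H\le\varepsilon H.$$
Induction proves (21). Hence $|Y_k|\le Ck$, and $|Y_0|\le CDs_T$ on $\Omega_B$. This proves the upper bound.

**Step 2: reduction of the lower bound.** Assume $\mathcal M=\{\rho\}$ and $s_T\to\infty$. It suffices to prove the conclusion along subsequences on which both
$$|y_T-\rho T|/T\qquad\text{and}\qquad a_T=|y_T-\rho T|\,T^{-\kappa}/v_T$$
converge in $[0,\infty]$. If the first limit is positive, then $s_T$ has order $T$ and Theorem 4(b) applies. We may therefore assume $s_T=o(T)$.

**Step 3: the martingale is rarely small.** We claim that $|\widetilde S_k|/H$ converges in law to an almost surely positive limit whose law does not depend on $D$. If $a_T\to\infty$, the limit is $1$ by Chebyshev's inequality.

Otherwise $H$ has the order of $v_T$. Then $v_T\to\infty$, so $\kappa\le1/2$. Let $k'=\lceil s_T\log T\rceil$. For $\kappa<1/2$ we have $k'=o(T)$, and for $\kappa=1/2$ we have $k'=O(\log^2T)$. In both cases $v_{k'}=o(v_T)$, so the terms with $j\le k'$ are negligible.

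Step 1, applied for each $B$, shows that $\max_{j\ge k'}|Y_j/j-\rho|\to0$ in probability. Both $\beta_j$ and the executed action law therefore approach $\pi$ uniformly over $j\ge k'$, in probability.

Let $V(z)=\operatorname{Var}_{\pi,P}[r+u^\pi(z')\mid z]$, and solve $V(z)-\sigma^2=\chi(z)-\mathbb E_{\pi,P}[\chi(z')\mid z]$ for $\chi$. Then
$$\mathbb E[\xi_j^2\mid\mathcal F_j]=\sigma^2+\chi(Z_j)-\chi(Z_{j-1})+\xi'_j+o_{\mathbb P}(1),$$
uniformly over $j>k'$, with bounded martingale differences $\xi_j'$.

Sum this identity with the monotone weights $(j-1)^{-2\kappa}\le1$. Summation by parts bounds the $\chi$ terms by $O(1)$. The $\xi'_j$ terms have standard deviation $O(v_T)$. The total conditional variance is thus $(\sigma^2+o_{\mathbb P}(1))v_T^2$.

A martingale whose increments are uniformly negligible and whose total conditional variance converges in probability to a constant is asymptotically normal (Hall and Heyde, 1980, Corollary 3.1). Therefore $(\widetilde S_k-S_T)/v_T$ converges to a centered normal law with variance $\sigma^2>0$. Since $|S_T|/v_T$ and $H/v_T$ converge, the claim follows.

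**Step 4: escape.** Given $\zeta>0$, choose $B$ large and $\varepsilon$ small, and then choose $D$ as in Step 1. By Step 3, these choices can make $\Omega_B\cap\{|\widetilde S_k|\ge2\varepsilon H\}$ have probability at least $1-\zeta$ for large $T$. On this event, (21) gives
$$|M_k-\rho|=|S_k|k^{\kappa-1}\ge\varepsilon(2D)^{\kappa-1}.$$
This is a fixed positive distance, and $k\to\infty$. Apply (20) or its symmetric version with $\underline m=\overline m=\rho$. It gives $|Y_0|\ge ck\ge cs_T$ with conditional probability tending to one. Since $\zeta$ was arbitrary, the proof is complete. □

### B.6 Proof of Theorem 6 and Corollary 7

The case $k\ge T$ is trivial. Otherwise, set
$$h_n=n^{-1/3}+\sqrt{\log(1/\alpha)/n}.$$
For $n\ge k$, condition (10) makes $h_n$ smaller than $h_0$ and than any prescribed constant multiple of $\delta$. For $m\in I$, coverage gives
$$\nu\{|\rho(\pi)-m|\le h_n\}\ge\alpha e^{-n^{1/3}}\ge e^{-nh_n^2}.$$

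Take $\beta_n=\beta_{n,Y_n}$. While $Y_n/n\in I$, Lemma 12 gives
$$|M_n-\rho(\beta_n)|+\epsilon_n\le C(h_n+\omega_n+\eta).$$
The term $C\omega_n$ covers the first $n_0$ steps.

Apply (17) with $s=\delta/2$ and sum (16). Except with probability $2e^{-c\delta^2k}$, every $n\ge k$ up to and including the first exit from $I$ satisfies
$$|Y_n/n-y/T|\le\delta/2+C\big(h_k+\eta\log(T/k)\big)<\delta.$$
The last inequality uses (10). No such exit occurs, and (2) proves the theorem.

For the corollary, keep only the policies with $|\rho(\pi)-y'/n|\le n^{-1/2}$ in (12). By linear coverage and (13), every cell $(n,z,y')$ with $n_0\le n\le T-n_0$ and $y'/n\in I$ has data probability at least $c\alpha/n$. There are at most $CT^2$ such cells.

By Chernoff's bound, with probability at least $1-\zeta/2$ each is visited in at least $c\alpha N/T$ episodes. Given the visits to a cell, its recorded actions are independent draws from (1). By Hoeffding's inequality and a union bound, all these cells have error at most $\eta=c\delta/\log T$, except with a further probability $\zeta/2$. For this $\eta$, the last term of (10) is at most one and is absorbed into $C$. □

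### B.7 Proof of Theorem 8

Bounded $T$ is handled by enlarging $C$, so let $T$ be large. We treat the upper member, with rate $\rho=\rho_2$ and action share $\kappa\in[0,1]$. The lower member is symmetric.

Let $\ell=B\log T$ and $k=\lceil D\ell\rceil$, for large constants $B,D$. Define the band of cells
$$|y'-\rho n|\le2\sqrt{\ell n},\qquad k\le n\le T-n_0.$$
For large $D$, the rates $y'/n$ in this band lie in the set $K$ of Lemma 11 and within $\delta_0$ of $\rho$.

By (12) and (13), each cell of the band has data probability at least $T^{-C_B}$, for a constant $C_B$ depending on $B$. As in Appendix B.6, $N\ge T^C$ episodes make $\widehat\pi$ accurate to $1/T$ on the whole band, with probability at least $1-\zeta/4$. Fix such data. Then (18) holds within the band, with error $O(\ell n^{-1-\kappa})$.

Suppose $n\ge k$ is the first time at which $Y_n-\rho n>\sqrt{\ell n}$. Let $l>n$ be the most recent time at which $Y_l-\rho l\le-\sqrt{\ell l}$. This time exists and satisfies $l\le T-n_0$, because the target lies order $T$ below $\rho T$. At all times in $(n,l]$, execution is inside the band.

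Put $Q=\max(n^{1/2-\kappa},\,l^{1/2-\kappa})$. Then $S_n-S_l\ge Q\sqrt\ell/2$. The accumulated error in (18) is at most
$$C\ell\sum_{j=n+1}^lj^{-1-\kappa}\le C\ell Q\sum_{j>k}j^{-3/2}\le CQ\sqrt{\ell/D}.$$
For large $D$, a crossing therefore requires
$$\sum_{j=n+1}^l(j-1)^{-\kappa}\xi_j\ge Q\sqrt\ell/4.\tag{22}$$

If $\kappa\ne1/2$, then $\sum_{j=n+1}^l(j-1)^{-2\kappa}\le CQ^2$. By Azuma's inequality and a union bound over $(n,l)$, the probability that (22) ever holds is at most $T^2e^{-c\ell}$.

If $\kappa=1/2$, then $Q=1$, and the squared weights over the whole episode sum to $O(\log T)$. The maximal Azuma inequality bounds the same probability by $2e^{-cB}$.

In both cases $c$ does not depend on $B$, so a large $B$ makes this probability at most $\zeta/4$. The two members together give $|Y_k|\le Ck$ with probability at least $1-\zeta$. Since $k=O(\log T)$, (2) completes the proof. □
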